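# The Bayesian heuristic and the limits of social learning in unknown networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper we determine how much information a society can be sure to aggregate when its members do not know the network that connects them. About $n$ individuals hold conditionally independent binary signals about a uniformly distributed state. All are within $d$ steps of a decision maker in a directed network, and each announces $K$ bits in total, with $K$ between a multiple of $d\log n$ and $n$. For fixed $d$, the best accuracy that any protocol guarantees is that of $K(n/K)^{1/d}$ signals, up to powers of $\log n$. The upper bound applies also to fully rational individuals with a suitable common prior over networks. When $K=n^{o(1)}$, the bound $n^{1/d+o(1)}$ holds even for strongly connected networks. It is attained by using the Bayesian heuristic of Levy and Razin for one round, and imitating the best informed neighbour afterwards.

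## 1 Introduction

In this paper we ask whether the failure of the Bayesian heuristic in networks can be avoided. The heuristic, studied by Levy and Razin (n.d., 2018), tells an individual to multiply the posteriors that she hears and to divide out the repeated prior. This is exactly Bayes' rule in the first round of communication, when sources are conditionally independent. In later rounds signals are counted many times, and society can become certain of the wrong state. Levy and Razin attribute this to correlation neglect, and contrast it with Acemoglu, Bimpikis and Ozdaglar (2014), where every signal carries a tag that identifies its source. Tags work, but they oblige an individual to recite a list as long as the population. One would like a rule that keeps messages about as short as a posterior and still uses most of society's information.

We show that no such rule works in all directed networks. Suppose that about $n$ individuals, each with one binary signal about a uniform state, are within $d$ steps of a decision maker. Each knows whom she listens to, but not the rest of the network, and may announce $K$ bits in total. For fixed $d$, and $K$ between a multiple of $d\log n$ and $n$, the best mean squared error that can be guaranteed is that of

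$$K\,(n/K)^{1/d}$$

independent signals, up to powers of $\log n$ (Theorem 1). With messages of the size of a posterior, $n$ signals are thus worth about $\sqrt n$ at depth two and about $n^{1/3}$ at depth three.

This has three implications. First, the loss does not require any bias. There is a prior over networks under which it afflicts every protocol, including any that rational individuals with this prior might follow. Second, with short messages it is essentially optimal, in the worst case, to use the heuristic once and then to copy the best informed neighbour. Third, at any fixed depth $d\ge2$ there is no cheap substitute for tags: a guarantee of $n^{1-o(1)}$ signals requires $n^{1-o(1)}$ bits per individual.

We next consider repeated communication in strongly connected networks, the setting of Levy and Razin. For $K=n^{o(1)}$ the bound $n^{1/d+o(1)}$ survives even if the decision maker can address everybody (Theorem 2). With a binary state this gives a sharp threshold for the precision of signals. Below it, there is a prior over networks under which no protocol with $n^{o(1)}$ bits does asymptotically better than a coin toss (Corollary 2).

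The reason is that a listener cannot tell a public source, whom many others also hear, from a private one. We show that a change in the state can then be offset by a small change in the popularity of the public sources. The offset is so accurate that a short message carries little more evidence about the state than one of the messages on which it is based. This repeats at each layer of the network.

The literature on naive learning (DeMarzo, Vayanos and Zwiebel 2003, Golub and Jackson 2010) evaluates particular rules. Eyster and Rabin (2014) and Dasaratha and He (2026) study how rational individuals deal with common sources in a known network, and the latter show that almost all information can be lost. In a known network, however, a different choice of short messages removes the loss (Example 1 below). Lobel and Sadler (2015) show that uncertainty about the network can obstruct learning from binary actions. Our bounds hold for every choice of messages of a given length.

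The closest results are in computer science. Considine et al. (2004) construct summaries that are insensitive to duplicates. Kuhn and Oshman (2011) show that counting the members of an unknown directed network to relative error $\epsilon$, with $B$ bits per round, takes at least of order $\min\{n,\epsilon^{-2}\}/B$ rounds, even at diameter two. That bound concerns a prescribed function of all the inputs. Our decision maker may discard or reweight signals as she likes, so it does not bound her accuracy. Our main step is in the spirit of Hadar et al. (2019), who show that $K$ bits convey only $O(K)$ Fisher information about a correlation. We need a version that controls rare messages as well, so that it can be iterated.

## 2 The Model

The state $\omega$ is uniform on $[0,1]$. Each individual $i\in N$ observes $s_i\in\{0,1\}$, with $\Pr(s_i=1|\omega)=\omega$, independently across individuals given $\omega$. Let $h^i$ be her posterior. Applied to a set $S$ of distinct individuals, the heuristic gives the Bayesian posterior

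$$\eta_S(\omega)\propto\prod_{i\in S}h^i(\omega).$$

This is a Beta distribution, described by $|S|$ and $\sum_{i\in S}s_i$. Its mean has mean squared error $1/(6(|S|+2))$.

A network is a matrix $T$, with $T_{ij}=1$ if $i$ listens to $j$ and $T_{ii}=1$. Links need not be reciprocated. Let $S_t(i)$ be the set of those whose information can reach $i$ in at most $t$ steps. One individual, denoted by $0$, is the decision maker. Let $\mathcal G(n,d)$ be the set of networks with

$$n\le |N|\le 2n\quad\text{and}\quad S_d(0)=N.$$

We call $d$ the depth. We call a network acyclic if it has no cycles other than the loops $T_{ii}$.

Individuals have names, drawn independently and uniformly from $[0,1]$. Names identify people but say nothing about their position. Each individual knows $n$, $d$, her name, her signal, whether she is the decision maker, and the names of those she listens to.

A *protocol* lasts any finite number of rounds. In each round each individual makes an announcement to all her listeners. It may be any measurable function of what she knows and has heard, and may use private and public randomization. The sequence of her announcements is her *transcript*. In a *$K$-bit protocol* transcripts lie in a fixed set of at most $2^K$ elements. Memory and computation are unrestricted.¹

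At the end the decision maker chooses $a\in[0,1]$. In a given network, or under a given prior over networks, we say that the protocol is *worth*

$$\frac{1}{6\,E(a-\omega)^2}$$

signals. Direct access to $r$ signals is thus worth $r+2$. Let $V(n,d,K)$ be the supremum, over $K$-bit protocols, of the lowest worth over networks in $\mathcal G(n,d)$. Throughout, $n\ge3$, $\log$ is the natural logarithm, and $C$ denotes an absolute constant that may change between statements.

¹ The heuristic itself, run for $t$ rounds, is an $O(t^2\log n)$-bit protocol, as its beliefs are Beta distributions with integer parameters at most $(2n)^t+1$.

**Example 1:** *A known network.* If the network is common knowledge, fix a tree of shortest paths to the decision maker. Each individual waits for her children in the tree, multiplies their posteriors by her own, and announces the result. The decision maker obtains $\eta_N$, with $K=O(\log n)$.

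When the network is unknown, consider the following protocol, which we call *pool and imitate*. In the first round each individual announces $h^i$ and forms $\eta_{S_1(i)}$. In each of the next $d-1$ rounds she announces her current posterior, together with the number of signals behind it. She then adopts the posterior with the largest such number among those she hears, including her own. Ties are broken by the names of the speakers.

**Proposition 1:** *Pool and imitate uses $O(d\log n)$ bits. In every network in $\mathcal G(n,d)$, the decision maker ends with the Bayesian posterior given at least $n^{1/d}$ signals, selected independently of their values.*

**Proof:** She ends with a posterior based on $r=\max_{i\in S_{d-1}(0)}|S_1(i)|$ signals. The selection depends only on the network and the names. As $|S_{t+1}(0)|\le r|S_t(0)|$ for $t<d$, we have $n\le r^d$. ∎

### 2.1 Adding a few tags

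Longer messages can be used to pass on a few tagged signals. We select these by the familiar device of keeping the smallest random labels (Cohen 1997).

**Proposition 2:** *For every integer $k$ with $48\log n\le k<n$, there is a protocol with $O(dk\log n)$ bits that is worth at least $\frac{k}{24}(n/k)^{1/d}$ signals in every network in $\mathcal G(n,d)$.*

**Proof:** Let the tag of an individual be the first $\lceil4\log_2n\rceil+1$ binary digits of her name. All tags are distinct with probability at least $1-n^{-2}$.

In each of $d$ rounds, each individual announces the $k$ tagged signals with the lowest tags among those she has seen, or all of them if she has seen fewer. She also announces the posterior based on the most signals among those she has formed or heard, with ties broken as above. After each round she applies the heuristic to all the distinct tagged signals she has seen. If tags are distinct, then by induction the list that $j$ announces in round $t$ consists of the $k$ lowest names in $S_{t-1}(j)$.

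Set $i_d=0$, and let $i_{t-1}$ maximize $|S_{t-1}(j)|$ over $j\in S_1(i_t)$. Let $\beta_t=\max\{k,|S_t(i_t)|\}$. Since $\beta_0=k$ and $\beta_d\ge n$, there is a $t$ with $\beta_t\ge(n/k)^{1/d}\beta_{t-1}$. For this $t$ we have $\beta_t=|S_t(i_t)|$.

Let $\theta=k/(2\beta_{t-1})$. By Chernoff's bounds, each set $S_{t-1}(j)$ with $j\in S_1(i_t)$ has more than $k$ names below $\theta$ with probability at most $e^{-k/6}$. The set $S_t(i_t)$ has fewer than $\theta\beta_t/2$ names below $\theta$ with probability at most $e^{-k/16}$. Hence, except with probability $3n^{-2}$, individual $i_t$ sees in round $t$ at least

$$\theta\beta_t/2\ \ge\ r\equiv\tfrac k4(n/k)^{1/d}$$

distinct signals. A posterior based on at least as many reaches the decision maker by round $d$. All selections depend only on the network and the names, so her loss is at most $1/(6r)+3n^{-2}\le1/r$. ∎

### 2.2 Learning from someone whose sources are unknown

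We now develop the tool behind the upper bounds. Write $\|\cdot\|$ for the $L^1$ norm of a signed measure. For probability measures $Q,Q'$ define

$$\Delta_\epsilon(Q,Q')=\min_{|u|\le\epsilon}\|Q'-(1+u)Q\|.$$

The minimum is attained by truncating $dQ'/dQ-1$ to $[-\epsilon,\epsilon]$, which gives

$$\Delta_\epsilon(Q,Q')=\sup_E\,[Q'(E)-(1+\epsilon)Q(E)]+\sup_E\,[(1-\epsilon)Q(E)-Q'(E)].\tag{1}$$

Thus $\Delta_\epsilon$ is small when the likelihood ratio is within $\epsilon$ of one outside a rare event. This way of measuring closeness is borrowed from differential privacy (Dwork and Roth 2014).

We use standard facts on Poisson processes (Last and Penrose 2017). In particular, if $v$ is bounded and $v>-1$, the process with finite intensity $(1+v)\mu$ has density

$$e^{-\int v\,d\mu}\prod_w(1+v(w))\tag{2}$$

with respect to the process with intensity $\mu$, where the product is over its points. Let $E_\mu$ denote expectation under the latter.

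**Lemma 1:** *Let $F$ be a measurable function of the configuration with values in $[0,1]$.*

*(i) $|E_\mu F-E_\nu F|\le\|\mu-\nu\|$ for all finite measures $\mu,\nu$.*

*(ii) Let $\mu$ have mass $m\ge1$, and let $L\ge1$ and $0<\lambda\le1$. If $\nu=(1+v)\mu$ with $|v|\le\lambda/(11L\sqrt m)$, then $E_\mu F\le e^\lambda E_\nu F+e^{-L}$.*

**Proof:** (i) The two processes can be coupled so that they differ only by a Poisson number of points with mean $\|\mu-\nu\|$.

(ii) Let $\Lambda$ be minus the logarithm of (2), and let $t=2L/\lambda$. As $t|v|\le2/11$, Taylor's formula gives $(1+v)^{-t}-1+tv\le30t^2v^2$. Therefore

$$E_\mu e^{t\Lambda}=\exp\int\big[(1+v)^{-t}-1+tv\big]d\mu\le e\le e^L.$$

So $\Lambda>\lambda$ has probability at most $e^{-L}$ under $\mu$. Elsewhere the density (2) is at least $e^{-\lambda}$. ∎

Consider now a single speaker. She has a *characteristic* $y$, with law $R$, which consists of her name, her signal and her private randomization. She hears a finite collection $I$ of *reports*, each consisting of someone's characteristic and transcript.² Her own transcript is $M=f(y,I)$, where $f$ takes at most $2^K$ values.

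² Including the whole characteristic in the report can only help the listener.

The reports come from two kinds of sources, which she cannot tell apart.

- *Public sources* form a finite set $\Pi$ of pairs $(x,\pi)$, where $x$ is a report and $\pi\in(0,1)$ is a popularity. She hears each $x$ independently with probability $\pi$.
- *Private sources* form an independent Poisson process of reports with intensity $gQ$.

Let $\Psi(R,Q,\Pi)$ be the law of her report $(y,M)$, for given $\Pi$. This is defined for any finite measure $Q$.

Suppose that a change in the state moves $Q$ to $Q'$. The next result shows that its effect on the speaker's report can be almost undone by adjusting popularities.

**Proposition 3:** *Let $K,L\ge1$, $m=Kg$ and $0<\epsilon\le1/(1000L)$. Let $\Delta_\epsilon(R,R')=0$, let $Q,Q'$ be probability measures, and let $u$ attain $\Delta_\epsilon(Q,Q')$. Define*

$$\Phi(x,\pi)=\Big(x,\ \pi-\frac{6u(x)}{K}\pi(1-\pi)\Big).$$

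*If $\Pi$ is a Poisson process with intensity $mQ(dx)\,d\pi$, then*

$$E\,\Delta_{50L\epsilon}\big(\Psi(R,Q,\Pi),\ \Psi(R',Q',\Phi\Pi)\big)\le e^{-L}+2g\,\Delta_\epsilon(Q,Q').$$

The speaker hears of order $m$ reports, so one might expect her likelihood ratio to move by $\epsilon\sqrt m$. The point is that $m$ does not appear in $50L\epsilon$.

**Proof:** For $z\in[0,1]$ and $w=(x,\pi)$, let

$$\pi_z(w)=\pi-\frac{6zu(x)}K\pi(1-\pi).$$

As $|6zu/K|\le1/2$, we have $\pi_z\in(0,1)$ and $\pi_z(1-\pi_z)\ge\pi(1-\pi)/2$.

Let $P_z$ be the joint law of $(\Pi,y,M)$ when $y\sim R$, each $w\in\Pi$ is heard with probability $\pi_z(w)$, and private sources have intensity $g(1+zu)Q$. Fix an event $\mathcal E$ and set $p(z)=P_z(\mathcal E)$.

*Step 1: a representation of $P_z$.* Let $\mathcal C$ be a Poisson process with intensity $(m+g)Q(dx)d\pi$. Give each $w\in\mathcal C$ two independent Bernoulli marks: $\xi_w$ with mean $q=1/(K+1)$, and $b_w$ with mean $\pi_z(w)$. Let $D$ be an independent Poisson process of reports with intensity

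$$g\Big(1+zu(x)-\int_0^1\pi_z(x,\pi)\,d\pi\Big)Q(dx).$$

This is nonnegative, because the integral equals $1/2-zu/K$.

Let $\Pi$ consist of the points with $\xi_w=0$. Let the speaker hear $D$ and the reports of all points with $b_w=1$. Those she hears outside $\Pi$ have total intensity $g(1+zu)Q$, so $(\Pi,y,M)$ has law $P_z$.

*Step 2: the derivative of $p$.* Define

$$c_w=\frac{6u(x)\,\pi(1-\pi)}{(1-q)\,\pi_z(1-\pi_z)},\qquad \psi(w,\xi,b)=c_w(\xi-q)(b-\pi_z(w)).$$

Note that $|c_w|\le24\epsilon$. Multiply the intensity of the marked process by $1+s\psi$, for small $s$, and leave $D$ unchanged. Using $q/(1-q)=1/K$, the intensities relative to $Q(dx)d\pi$ change as follows:

$$\begin{aligned}
(\xi,b)=(0,1):&\quad m\pi_z\ \to\ m\pi_{z+s},\\
(\xi,b)=(0,0):&\quad m(1-\pi_z)\ \to\ m(1-\pi_{z+s}),\\
(\xi,b)=(1,1):&\quad g\pi_z\ \to\ g\pi_z+6sg\,u(x)\pi(1-\pi).
\end{aligned}$$

Since $\int_0^1\pi(1-\pi)d\pi=1/6$, the last line adds $sguQ$ to the intensity of private sources. Points with $(\xi,b)=(1,0)$ affect neither $\Pi$ nor $M$. The new law of $(\Pi,y,M)$ is therefore $P_{z+s}$.

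The function $\psi$ is bounded and integrates to zero. By (2), $p(z+s)=E[1_{\mathcal E}\prod_w(1+s\psi)]$, and so

$$p'(z)=E\Big[1_{\mathcal E}\sum_{w\in\mathcal C}c_w(\xi_w-q)(b_w-\pi_z(w))\Big].$$

*Step 3: the speaker does not observe $\xi$.* Given $(\mathcal C,y)$, the marks $\xi$ are independent of $(b,M)$. The event $\mathcal E$ is determined by $(\mathcal C,y,\xi,M)$. Conditioning on these variables gives $p'(z)=E[1_{\mathcal E}W]$, where

$$W=\sum_{w\in\mathcal C}c_w\alpha_w(\xi_w-q),\qquad \alpha_w=\Pr(b_w=1|\mathcal C,y,M)-\pi_z(w).$$

Moreover, given $(\mathcal C,y,M)$, the $\xi_w$ are still independent with mean $q$.

*Step 4: a short transcript reveals little about $b$.* Let $J$ be minus the logarithm of the probability, given $(\mathcal C,y)$, of the realized transcript. As there are at most $2^K$ transcripts,

$$\Pr(J>K+t)\le e^{-t}\quad\text{for all }t\ge0.\tag{3}$$

Given $(\mathcal C,y)$, conditioning on $M$ multiplies the product law of $b$ by a density of at most $e^J$. Its relative entropy is thus at most $J$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Pinsker's inequality then gives³

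$$2\sum_w\alpha_w^2\le J.$$

³ This is the entropy proof of the level-one inequality, as in Impagliazzo, Moore and Russell (2014).

For $|t|\le1$ we have $Ee^{t(\xi_w-q)}\le e^{qt^2}$. Hence

$$E\big[e^{\pm W/(24\epsilon)}\,\big|\,\mathcal C,y,M\big]\le e^{qJ/2}\le e^{1/2+(J-K)_+/4}.$$

By (3), $Ee^{(J-K)_+/4}\le4/3$, and therefore $Ee^{|W|/(24\epsilon)}\le5$. Using $t\le L+e^{t-L}$ with $t=|W|/(24\epsilon)$, we obtain

$$|p'(z)|\le24\epsilon\,\big(Lp(z)+5e^{-L}\big).$$

*Step 5: integration.* The logarithm of $p(z)+5e^{-L}/L$ has derivative at most $24L\epsilon\le1/2$ in absolute value. Thus

$$|p(1)-p(0)|\le48L\epsilon\,p(0)+240\epsilon\, e^{-L}.$$

Replacing $R$ by $R'$ multiplies $p(1)$ by a factor in $[1-\epsilon,1+\epsilon]$. The resulting probability $\tilde p$ satisfies

$$|\tilde p-p(0)|\le50L\epsilon\,p(0)+e^{-L}/2.$$

This holds for every $\mathcal E$, and $\Pi$ has the same law under both measures. For each of the two suprema in (1), choose $\mathcal E$ so that its section at each $\Pi$ attains that supremum. This can be done measurably, by comparing the two conditional densities of $(y,M)$. Adding the two bounds gives

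$$E\,\Delta_{50L\epsilon}\big(\Psi(R,Q,\Pi),\Psi(R',(1+u)Q,\Phi\Pi)\big)\le e^{-L}.$$

Finally, by Lemma 1(i), replacing $(1+u)Q$ by $Q'$ moves the second argument by at most $2g\Delta_\epsilon(Q,Q')$ in norm. ∎

## 3 Application I: Social learning in networks

We can now characterize what can be learned at each depth.

**Theorem 1** *Let $1\le d\le\log n$ and $1\le K\le n$.*

*(i) There is a prior over acyclic networks in $\mathcal G(n,d)$ under which every $K$-bit protocol is worth at most*

$$K(n/K)^{1/d}\,(C\log n)^{2d+2}$$

*signals. In particular, this is an upper bound on $V(n,d,K)$.*

*(ii) If $K\ge Cd\log n$, then*

$$V(n,d,K)\ge\frac{K(n/K)^{1/d}}{Cd\log^2n}.$$

The prior in (i) does not depend on the protocol. Individuals may therefore know it and choose their announcements optimally. For fixed $d$ and $K=n^\kappa$, with $0<\kappa\le1$, the theorem gives $V=n^{\kappa+(1-\kappa)/d+o(1)}$. The prior is the following.

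**Example 2:** *A hierarchy with public sources.* Define $g$ and $m$ by $Kg^d=3n/2$ and $m=Kg$. Individuals other than the decision maker belong to levels $0,\dots,d-1$.

- Each level $\ell\le d-2$ has a Poisson number of public sources, with mean $m$. Their popularities are independent and uniform on $(0,1)$.
- An individual at level $0$ listens to no one else.
- An individual at level $\ell+1$ listens to each public source at level $\ell$ independently, with probability equal to its popularity. She also listens to a Poisson number, with mean $g$, of private sources at level $\ell$, whom no one else hears.
- The decision maker listens to a Poisson number, with mean $m$, of private sources at level $d-1$.

Public and private sources at the same level choose their own sources in the same way. Finally, delete those whose information cannot reach the decision maker. This does not affect anything she hears.

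Let $G$ be the event that this network lies in $\mathcal G(n,d)$. We claim that

$$\Pr(G)\ge1-96/g\quad\text{whenever }g\ge10^4.\tag{4}$$

The individuals at level $0$ who reach the decision maker through private sources alone form a generation of a branching process. Their number has mean $mg^{d-1}=3n/2$. The ratio of its variance to its squared mean is $\sum_{j<d}1/(mg^j)\le2/m$. It is thus within $n/4$ of its mean except with probability $72/g$. The expected number of all other individuals is at most

$$1+mg^{d-1}\big((1-1/g)^{-2}-1\big)\le6n/g.$$

Their number therefore exceeds $n/4$ with probability at most $24/g$. As all paths have length at most $d$, (4) follows.

The next result applies to any signal structure. Let $R,R'$ be the laws of a characteristic in two states. Let $P,P'$ be the corresponding probabilities in Example 2, which include the randomness of the network.

**Proposition 4:** *Let $g\ge10^4$, $L\ge d$ and $0<\lambda\le1$. Suppose that $\Delta_\epsilon(R,R')=0$ for*

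$$\epsilon=\lambda\,m^{-1/2}(50L)^{-(d+1)}.$$

*Then for every $K$-bit protocol, and every event $E$ determined by the decision maker's characteristic and the reports she hears,*

$$P(E)\le e^{2\lambda}\big(P'(E)+n^2e^{-L}\big).$$

**Proof:** Condition on the public randomization. Since the network is acyclic, an individual's transcript is a function $f(y,I)$ of her characteristic and of the reports of her sources, however many rounds are used.

Let $\Pi_\ell$ list the reports and popularities of the public sources at level $\ell$. Given $\Pi_0,\dots,\Pi_{\ell-1}$, distinct individuals at level $\ell$ depend on disjoint sets of independent variables. Their reports are thus independent with a common law $Q_\ell$. It follows that $\Pi_\ell$ is conditionally Poisson with intensity $mQ_\ell(dx)d\pi$, and that

$$Q_{\ell+1}=\Psi(R,Q_\ell,\Pi_\ell).$$

The law $Q_0$ of $(y,f(y,\emptyset))$ is not random. Its counterpart $Q_0'$ in the other state satisfies $\Delta_\epsilon(Q_0,Q_0')=0$.

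Let $F_{d-1}(Q)$ be the probability of $E$ when the decision maker has characteristic $y\sim R$ and hears a Poisson process with intensity $mQ$. For $\ell\le d-2$, let

$$F_\ell(Q)=E\,F_{\ell+1}(\Psi(R,Q,\Pi)),\qquad \Pi\text{ Poisson with intensity }mQ(dx)d\pi.$$

Define $F'_\ell$ in the same way with $R'$. Then $P(E)=F_0(Q_0)$ and $P'(E)=F'_0(Q_0')$.

Set $\epsilon_\ell=(50L)^\ell\epsilon$. For $\ell\le d-1$ we have $\epsilon_\ell\le\lambda/(2500L^2\sqrt m)$. So Proposition 3 applies with $\epsilon_\ell$. Also, Lemma 1(ii) applies with $\lambda/d$ in place of $\lambda$ whenever $|v|\le8\epsilon_\ell$.

Define $A_{d-1}=m$, $B_{d-1}=1$, and

$$A_\ell=m+2gA_{\ell+1},\qquad B_\ell=B_{\ell+1}+A_{\ell+1}+1.$$

*Claim:* For all probability measures $Q,Q'$,

$$F_\ell(Q)\le e^{\lambda+\lambda(d-\ell)/d}\Big(F'_\ell(Q')+A_\ell\Delta_{\epsilon_\ell}(Q,Q')+B_\ell e^{-L}\Big).$$

*Proof of the Claim:* Write $\Delta=\Delta_{\epsilon_\ell}(Q,Q')$, and let $u$ attain it.

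For $\ell=d-1$, first use $R\le e^\lambda R'$. Then use Lemma 1(ii) to pass from $mQ$ to $m(1+u)Q$, and Lemma 1(i) to pass to $mQ'$.

For smaller $\ell$, apply the Claim at $\ell+1$ to the pair $\Psi(R,Q,\Pi)$, $\Psi(R',Q',\Phi\Pi)$, and take expectations. By Proposition 3,

$$F_\ell(Q)\le e^{\lambda+\lambda(d-\ell-1)/d}\Big(E\,F'_{\ell+1}\big(\Psi(R',Q',\Phi\Pi)\big)+A_{\ell+1}(e^{-L}+2g\Delta)+B_{\ell+1}e^{-L}\Big).$$

It remains to account for the change in popularities. For each $x$, the map $\Phi$ is an increasing bijection of $(0,1)$ whose derivative is within $6\epsilon_\ell$ of one. So $\Phi\Pi$ is a Poisson process whose intensity $\mu$ has mass $m$, and

$$m(1+u)Q(dx)d\pi=(1+v)\mu\quad\text{with }|v|\le8\epsilon_\ell.$$

Both parts of Lemma 1 then give

$$E\,F'_{\ell+1}\big(\Psi(R',Q',\Phi\Pi)\big)\le e^{\lambda/d}\big(F'_\ell(Q')+m\Delta\big)+e^{-L}.$$

Substituting proves the Claim.

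Finally, $A_\ell\le2m(2g)^{d-1-\ell}$. Hence $B_0\le d+m(2g)^{d-1}=d+\frac34\,2^dn\le n^2$, where the last step uses $10^{4d}\le3n/2$. The Claim at $\ell=0$ is the result. ∎

**Proof of Theorem 1:** (i) No protocol is worth more than $2n+2$ signals. If $g<10^4$, then $n\le10^{4d}K(n/K)^{1/d}$, and the bound holds for any prior. So suppose that $g\ge10^4$, and take the prior of Example 2 conditional on $G$.

Apply Proposition 4 with $\lambda=1/2$ and $L=2\log n+5$. For $\omega\in[1/3,1/2]$ let $\omega'=\omega+\epsilon/3$. The likelihood ratio of a signal between these states is within $\epsilon$ of one. With $E=\{a<(\omega+\omega')/2\}$ we get

$$P(E)\le3P'(E)+0.03.\tag{5}$$

By (4), $G$ fails with probability at most $0.01$. Therefore $P(E^c\cap G)+3P'(E\cap G)\ge0.93$, so that

$$P(E^c\cap G)+P'(E\cap G)\ge1/4.$$

On each of these two events the action is at least $\epsilon/6$ away from the relevant state. Integrating over $\omega\in[1/3,1/2]$ gives

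$$2E\big[(a-\omega)^21_G\big]\ge\frac16\cdot\frac14\cdot\frac{\epsilon^2}{36}.$$

Conditional on $G$, the protocol is thus worth at most

$$288/\epsilon^2=1152\,m\,(50L)^{2d+2}.\tag{6}$$

As $m\le\frac32K(n/K)^{1/d}$, this proves (i).

(ii) Choose $C_1\ge1$ such that the protocols of Propositions 1 and 2 use at most $C_1d\log n$ and $C_1dk\log n$ bits respectively. Let $k=\lfloor K/(C_1d\log n)\rfloor$, so that $1\le k<n$. Use Proposition 2 if $k\ge48\log n$, and Proposition 1 otherwise. In either case the worth is at least

$$\frac{k(n/k)^{1/d}}{48\log n}\ge\frac{K(n/K)^{1/d}}{96C_1d\log^2n}.\qquad∎$$

Taking $d=\lceil\sqrt{\log n/\log\log n}\,\rceil$ in part (i) shows what happens when depth is not restricted.

**Corollary 1:** *For large $n$ and $1\le K\le n$, there is a prior over acyclic networks of between $n$ and $2n$ individuals, all of whom can reach the decision maker, under which every $K$-bit protocol is worth at most $K\exp(C\sqrt{\log n\log\log n})$ signals.*

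**Remark 1:** One might hope to correct double counting by telling each individual how many listeners she has. This does not help if the network may include people who only listen. Add $2n$ such people to Example 2, and link them so that each original individual has exactly $2n$ listeners. The number is then uninformative, and the bound is unchanged.

## 4 Application II: Groupthink under repeated communication

In the networks used above information flows in one direction. Levy and Razin study networks that are strongly connected, and one might expect feedback to help. For instance, the decision maker could announce which names she has heard too often. We now show that with short messages this leaves the exponent unchanged.

**Theorem 2** *Let $1\le d\le\log n$ and $1\le K\le n$. There is a prior over strongly connected networks in $\mathcal G(n,d)$, of diameter at most $d+1$, under which every $K$-bit protocol is worth at most*

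$$K(n/K)^{1/d}\,\big(C(K+\log n)\big)^{2d+2}$$

*signals. In particular, for fixed $d$ and $K=n^{o(1)}$, no $K$-bit protocol is worth more than $n^{1/d+o(1)}$ signals, while pool and imitate is worth at least $n^{1/d}$.*

**Proof:** If $g<10^4$, use the complete network and the trivial bound, as before. Otherwise take Example 2, and let everybody also listen to the decision maker. The network is then strongly connected, with diameter at most $d+1$. Condition on her name and on the public randomization.

For each of her possible transcripts $\tau$, consider the auxiliary process in which everybody else hears $\tau$ from her, regardless of what she observes. This is a $K$-bit protocol on the acyclic network. Let $E$ be a set of actions. Let $E_\tau$ be the event that, given her characteristic and the reports she hears in the auxiliary process, the original protocol would have her announce $\tau$ and then choose an action in $E$.

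By induction over rounds, $E_\tau$ occurs exactly when her transcript in the real process is $\tau$ and her action is in $E$. Apply Proposition 4 to each $E_\tau$ and sum over $\tau$. This gives

$$P(a\in E)\le e^{2\lambda}\big(P'(a\in E)+2^Kn^2e^{-L}\big).\tag{7}$$

With $\lambda=1/2$ and $L=K+2\log n+5$ we recover (5). The bound (6) follows as before. ∎

Groupthink usually refers to a group that decides badly although its members together have the information to decide well. To state our result in these terms, let the state be binary, with equally likely values. Let each signal be correct with probability $1/2+n^{-\gamma}$, independently given the state. For every $\gamma<1/2$, pooling all the signals identifies the state with probability tending to one.

**Corollary 2:** *Fix $d\ge2$ and $\gamma>0$, and let $n\to\infty$.*

*(i) If $\gamma<1/(2d)$, then under pool and imitate the decision maker identifies the state with probability tending to one, uniformly over $\mathcal G(n,d)$.*

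*(ii) If $\gamma>1/(2d)$ and $K=n^{o(1)}$, there are priors over strongly connected networks in $\mathcal G(n,d)$ under which she is correct with probability at most $1/2+o(1)$, uniformly over $K$-bit protocols.*

**Proof:** (i) The posterior is again described by two counts, so the proof of Proposition 1 applies. By Hoeffding's inequality her error is at most $\exp(-2n^{1/d-2\gamma})$.

(ii) For large $n$ the likelihood ratio of a signal is within $\epsilon=5n^{-\gamma}$ of one. Take $L=K+3\log n$ and

$$\lambda=\epsilon\sqrt m\,(50L)^{d+1}=n^{1/(2d)-\gamma+o(1)}\to0.$$

By (7), every decision has the same probability in the two states, up to $o(1)$. By (4), conditioning on $G$ changes these probabilities by $o(1)$. ∎

We can now return to the comparison between the heuristic and rational learning. Repeated use of the heuristic makes individuals overconfident, and this part of groupthink is avoidable: under pool and imitate every posterior is a correct Bayesian posterior for the signals behind it. The loss of information is not avoidable. For $1/(2d)<\gamma<1/2$, society holds enough evidence to be almost sure of the state. Yet under the priors of Corollary 2, rational individuals who exchange $n^{o(1)}$ bits leave the decision maker asymptotically uninformed.

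These conclusions concern the worst case over directed networks, and they rely on the bound on total communication. They do not cover announcements of infinite precision, in which tags could be hidden. Two quantitative questions remain open. Our bounds on $V$ are not sharp when $d$ grows quickly with $n$. In strongly connected networks, we have not determined the dependence on $K$ when $K$ is a power of $n$.

## References

Acemoglu, D., K. Bimpikis and A. Ozdaglar (2014), "Dynamics of information exchange in endogenous social networks," *Theoretical Economics* 9, 41–97.

Cohen, E. (1997), "Size-estimation framework with applications to transitive closure and reachability," *Journal of Computer and System Sciences* 55, 441–453.

Considine, J., F. Li, G. Kollios and J. Byers (2004), "Approximate aggregation techniques for sensor databases," *Proceedings of ICDE*.

Dasaratha, K. and K. He (2026), "Aggregative efficiency of Bayesian learning in networks," arXiv:1911.10116.

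DeMarzo, P., D. Vayanos and J. Zwiebel (2003), "Persuasion bias, social influence, and unidimensional opinions," *Quarterly Journal of Economics* 118, 909–968.

Dwork, C. and A. Roth (2014), "The algorithmic foundations of differential privacy," *Foundations and Trends in Theoretical Computer Science* 9, 211–407.

Eyster, E. and M. Rabin (2014), "Extensive imitation is irrational and harmful," *Quarterly Journal of Economics* 129, 1861–1898.

Golub, B. and M. Jackson (2010), "Naïve learning in social networks and the wisdom of crowds," *American Economic Journal: Microeconomics* 2, 112–149.

Hadar, U., J. Liu, Y. Polyanskiy and O. Shayevitz (2019), "Communication complexity of estimating correlations," *Proceedings of STOC*, arXiv:1901.09100.

Impagliazzo, R., C. Moore and A. Russell (2014), "An entropic proof of Chang's inequality," *SIAM Journal on Discrete Mathematics* 28, 173–176.

Kuhn, F. and R. Oshman (2011), "The complexity of data aggregation in directed networks," *Proceedings of DISC*.

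Last, G. and M. Penrose (2017), *Lectures on the Poisson Process*, Cambridge University Press.

Levy, G. and R. Razin (n.d.), "A simple Bayesian heuristic for social learning and groupthink," working paper, LSE.

Levy, G. and R. Razin (2018), "Information diffusion in networks with the Bayesian Peer Influence heuristic," *Games and Economic Behavior* 109, 262–270.

Lobel, I. and E. Sadler (2015), "Information diffusion in networks through social learning," *Theoretical Economics* 10, 807–851.
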